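# The Computational Price of Few-Shot Adaptation in MDPs with Diverse Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

Meta-reinforcement learning aims to replace exploration on a new task with computation done in advance. Policy committees offer a clean case where this should work: if $K$ policies serve all tasks, then about $K$ episodes suffice to adapt, however large the MDP. We show that efficient algorithms cannot in general obtain this benefit. Let $M$ be the number of state–action pairs, and assume the randomized Exponential Time Hypothesis. For every $c$ and $\zeta>0$, there is a constant $K$ such that no meta-learner running in time $M^c$ can guarantee normalized return $\zeta$ after $M^{1-\zeta}$ adaptation episodes. This holds even when the dynamics are shared and known, and some $K$ policies include an optimal one, with return at least $1-\zeta$, for every task. Learning from scratch takes only $\tilde O(M)$ episodes on these instances.

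We also determine how much computation restores the benefit. Under shared dynamics, a committee competing with the best $K$ policies to accuracy $\eta$ can be learned in time $M^{O(\log K/\eta^2)}$, with no task embedding. This exponent is optimal in both $K$ and $\eta$. Its dependence on $K$ is optimal for arbitrary few-shot learners as well.

## 1. Introduction

An agent that serves many users, or performs many tasks, cannot afford to learn each task from the beginning. Multi-task RL (MTRL) and meta-RL therefore train on a distribution of tasks, hoping that a new task will then need few episodes. When tasks are diverse, it is natural to ask what structure makes this hope achievable.

Ge et al. (2025) proposed an appealing answer: the existence of a small *policy committee*, a set of $K$ policies that contains a near-optimal one for most tasks. Given a committee, adaptation reduces to trying its members, at a cost independent of the state and action spaces. To find a committee, they cover a space of task parameters by small cubes. Their guarantee assumes shared dynamics, compares only with the best parameter cover, and takes time exponential in the task dimension.

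The central question is thus left open. *If a small committee exists, can an efficient algorithm learn to adapt in few episodes?* Hardness of clustering does not answer it, and neither does hardness of finding the best committee. A learner may use a far larger committee, a task-conditioned network, a recurrent policy or fine-tuning.

We answer the question negatively, by essentially the largest possible margin. In the worst case, polynomial-time meta-training does not even save a factor $M^{\zeta}$ over learning from scratch. The idea is to build an MDP in which a satisfying assignment of a formula lets the agent funnel all trajectories into a constant number of outcomes. Only the rewards of those outcomes then need to be learned. If the formula is unsatisfiable, every policy is spread over nearly all of the state space.

Our contributions are as follows.

- **A Near-Maximal Computational–Statistical Gap:** A constant-size committee can be optimal for every task while learners with a given polynomial running time need $M^{1-\zeta}$ episodes (Theorem 4.1). There is no restriction on the form of the learner.
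- **Committees in Any Dimension:** Under shared dynamics, time $M^{O(\log K/\eta^2)}$ suffices to compete with the best committee itself. The number of training tasks is logarithmic in $M$ (Theorem 3.1).
- **The Optimal Exponent:** Adaptation at a cost independent of $M$ requires time $M^{\Omega(\log K)}$ (Theorem 4.2). Learning a committee of size $\mathrm{poly}(K)$ requires time $M^{\Omega(\log K/\eta^2)}$ (Theorem 4.3).

**Related Work:** We draw on three lines of research.

*Policy Sets and Meta-RL:* Ye et al. (2023) bound test-time regret by collecting policies and then eliminating them. Mutti and Tamar (2024) study the statistical cost of identifying a test task, and Malik et al. (2021) prove query lower bounds for generalization. Lutz et al. (2026) and Engelen et al. (2026) prove that synthesizing minimax-regret policy sets is NP-hard and $\exists\forall\mathbb R$-complete in their respective models. Their results concern a prescribed form of output and do not bound the number of adaptation episodes.

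*Computational–Statistical Gaps:* The closest result in spirit is by Bairaktari et al. (2023). They derive representation-independent hardness for supervised multitask learning from an assumed gap in attribute-efficient learning. Kane et al. (2022) and Golowich et al. (2024) prove gaps for RL with exponentially large state spaces. Our MDPs are given as explicit tables, and each task is easy to plan in.

*Algorithmic and Complexity Tools:* Cheng et al. (2015) approximate smooth objectives over the simplex by sparse enumeration, with running times of the same shape as ours, and rule out an FPTAS. Our algorithm is in that spirit, and uses the entropy argument of totally corrective boosting (Warmuth et al., 2006).

The lower bounds are our main new contribution, and they borrow several ideas. Marx (2013) used hashing and codes to create gaps for monotone circuit satisfiability; see Guruswami et al. (2026) for recent work on that problem. Umans (1999) amplified such gaps with dispersers. Hirahara (2022) used random labels to turn them into gaps in description length. Our algebraic tests follow Ames et al. (2017). As in Rubinstein (2018), algebraic geometry codes avoid a logarithmic loss.

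## 2. Model

We use the model of Ge et al. (2025), with finite spaces and an unrestricted policy class. An environment $(\mathcal S,\mathcal A,h,\gamma,\rho)$ specifies states, actions, a horizon, a discount factor and an initial distribution. Its *size* is $M=|\mathcal S||\mathcal A|\ge2$. A task $\tau=(\mathcal T,r)$ consists of transitions and rewards $r:\mathcal S\times\mathcal A\to[0,1]$, and is drawn from a distribution $\Gamma$. Except in Section 4.3, all tasks share the same known $\mathcal T$.

Policies may be randomized and may depend on past states and actions. We normalize values to lie in $[0,1]$:
$$V_\tau^\pi=\frac{\mathbb E\big[\sum_{i=0}^h\gamma^i r(s_i,a_i)\big]}{\sum_{i=0}^h\gamma^i},\qquad V_\tau^*=\max_\pi V_\tau^\pi .$$

**Definition 2.1** (Ge et al., 2025)**.** A set of policies $\Pi$ is an *$(\epsilon,1-\delta)$-cover* if $\Pr_{\tau\sim\Gamma}[\max_{\pi\in\Pi}V_\tau^\pi\ge V_\tau^*-\epsilon]\ge1-\delta$.

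**Problem 1.** Given $K$ and $\epsilon$, find a committee whose coverage competes with that of the best committee of size $K$.

An algorithm receives the table of the dynamics. It may draw training tasks from $\Gamma$ and read their reward tables. Committees are output as tables of Markov policies. Our main results also cover a much broader kind of algorithm.

**Definition 2.2.** A *meta-learner* is a randomized algorithm with the same access to training data. After training, it plays $N$ *adaptation episodes* on a fresh task $\tau\sim\Gamma$, observing states and rewards. It then plays one evaluation episode, during which it may continue to adapt. Its *score* is its expected normalized return in that episode. Its running time includes all three phases.

**Definition 2.3.** An instance is *$(K,\zeta)$-realizable* if it has a $(0,1)$-cover of size at most $K$ and $V_\tau^*\ge1-\zeta$ for every task.

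We use the following form of the randomized Exponential Time Hypothesis. It is equivalent to the usual form by sparsification (Impagliazzo et al., 2001). The size of a formula is its number of variables plus its number of clauses.

**Assumption 2.4** (rETH)**.** There is $s_0>0$ such that no bounded-error randomized algorithm decides satisfiability of 3-CNF formulas of size $n$ in time $O(2^{s_0n})$.

Throughout, $\log$ is base two. Running times suppress polynomial factors in the bit length of numerical inputs.

## 3. Learning a Policy Committee in Any Dimension

### 3.1 A High-Level Algorithm

Each policy has a normalized occupancy measure $\mu$, a distribution on $\mathcal S\times\mathcal A$ with $V_\tau^\pi=\langle r,\mu\rangle$. These measures form a polytope $\mathcal O$, the projection of a flow polytope with $M(h+1)$ variables. Every point of $\mathcal O$ is realized by a time-dependent Markov policy. The algorithm has three steps.

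1. **Sample** two independent sets of tasks.
2. **Train** a candidate for each small subset of the first set. The candidate maximizes occupancy entropy subject to being $\epsilon$-optimal on that subset.
3. **Select** $K'$ candidates greedily, to maximize the number of tasks in the second set on which one of them is $(\epsilon+\eta)$-optimal.

The algorithm never measures distances between tasks. Tasks with very different rewards can therefore share a committee member.

### 3.2 Guarantees for MTRL

**Theorem 3.1.** Suppose that $\Gamma$ has an $(\epsilon,1-\delta)$-cover of size $K$. Let $K'\ge K$, let $\eta,\alpha,\beta\in(0,1/2]$, and put $\lambda=\ln(K/(\alpha\beta))$. The algorithm uses
$$O\!\left(\frac{K'\lambda\log M}{\eta^2\beta^2}\right)\text{ tasks}\qquad\text{and time}\qquad M^{O(\lambda/\eta^2)}\,\mathrm{poly}(h,K').$$
With probability at least $1-\alpha$, it returns an $\big(\epsilon+\eta,\ (1-e^{-K'/K})(1-\delta)-\beta\big)$-cover of size at most $K'$. With exhaustive selection, it returns an $(\epsilon+\eta,1-\delta-\beta)$-cover of size at most $K$ in time $M^{O(K\lambda/\eta^2)}\,\mathrm{poly}(h)$.

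### 3.3 Few-Shot Adaptation

Trying each member of the learned committee gives the following.

**Corollary 3.2.** Fix $\zeta\in(0,1/2)$ and let $K\ge2$. There is a meta-learner with running time $M^{O(\log K)}\mathrm{poly}(h)$ and $O(K\log K)$ adaptation episodes whose score is at least $1-2\zeta$ on every $(K,\zeta)$-realizable instance.

Both results are proved in Appendix A.

## 4. Computational Limits of Few-Shot Adaptation

### 4.1 Main Results

Our main theorem shows what happens when the exponent of the running time may not grow with $K$.

**Theorem 4.1.** Assume rETH. For every $\zeta\in(0,1/2)$ and $c\ge2$, there are constants $K$ and $h$ with the following property. No meta-learner with running time $O(M^c)$ and $O(M^{1-\zeta})$ adaptation episodes has score at least $\zeta$ on all $(K,\zeta)$-realizable instances of horizon $h$.

For fixed $\zeta$, we obtain $h=O(c^2)$ and $\log\log K=O(c^2\log c)$. Since these are constants, allowing arbitrary factors depending on $K$ and $h$ in the time or the number of episodes does not help.

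The bound $M^{1-\zeta}$ is essentially best possible. At constant horizon and accuracy, Q-learning finds a near-optimal policy from $\tilde O(M)$ episodes in polynomial time, without training tasks (Jin et al., 2018).

The next theorem shows that the exponent in Corollary 3.2 is optimal up to a constant factor.

**Theorem 4.2.** Assume rETH. For every $\zeta\in(0,1/2)$, there are $c_\zeta>0$ and $h$ such that the following holds for all sufficiently large $K$. No meta-learner with running time $O(M^{c_\zeta\log K})$ and $O(M^{c_\zeta/\log^2K})$ adaptation episodes has score at least $\zeta$ on all $(K,\zeta)$-realizable instances of horizon $h$.

For Problem 1, the dependence on $\eta$ is optimal too, even if the output may be polynomially larger and cover only 1% of the tasks.

**Theorem 4.3.** Assume rETH. For every $B\ge1$, there are $c_B>0$ and $K_0$ such that the following holds for all $K\ge K_0$ and rational $\eta\in(0,1/16]$. Put $\epsilon=1/8-2\eta$, and consider instances of horizon $3$ that have an $(\epsilon,0.99)$-cover of size $K$. No algorithm with running time $O(M^{c_B\log K/\eta^2})$ outputs, on each of them with probability at least $2/3$, an $(\epsilon+\eta,0.01)$-cover of size at most $K^B$.

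In the hard instances, $\Gamma$ is an explicit product distribution, so the difficulty does not come from a lack of training tasks. Theorems 4.1 and 4.2 also hold if the $N$ adaptation episodes are replaced by an $N$-bit task embedding, computed from the full reward table within the time budget. The proofs are in Appendix E.

### 4.2 The Construction

**Guessing MDPs.** We first reduce adaptation to a property of the dynamics alone.

**Definition 4.4.** A *guessing MDP* has $\gamma=1$, a time $T<h$, an integer $G\ge2$ and a set $\Sigma$ of states called *records*. Records are visited only at time $T$. At that time every trajectory is either at a record or at an absorbing failure state $\bot$.

At a record $\sigma$, an action $a\in[G]$ leads to an absorbing state $(\sigma,a)$, and any other action leads to $\bot$. A task is a uniformly random function $f:\Sigma\to[G]$. The reward is $1$ in the states $(\sigma,f(\sigma))$ and $0$ elsewhere. The MDP is:

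- *$s$-narrow* if some policy reaches a fixed set of at most $s$ records with probability one;
- *$(\nu,\Lambda)$-spread* if, under every policy, the records of probability greater than $1/\Lambda$ have total probability at most $\nu$.

An episode is *won* if it reaches a rewarded state. The value of a policy is its winning probability times $\omega=(h-T)/(h+1)$.

**Lemma 4.5.** (a) In an $s$-narrow MDP, $V_\tau^*=\omega$ for every task, and there is a $(0,1)$-cover of size at most $G^s$.

(b) In a $(\nu,\Lambda)$-spread MDP, every meta-learner with $N$ adaptation episodes, or with an $N$-bit task embedding, wins with probability at most $\nu+1/G+\sqrt{N/\Lambda}$, regardless of its running time.

The proof is in Appendix B. It remains to show that narrow and spread MDPs are hard to tell apart.

**A Commitment Game.** We encode an assignment as $t$ blocks. The agent commits to short hashes of all the blocks and must then reveal a random one. If the formula is unsatisfiable, no small fixed collection of blocks can answer most challenges.

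Formally, nature draws $z\in Z$ uniformly, the agent chooses $w\in W$, nature draws $j\in[t]$ uniformly, and the agent chooses $y\in Y$. If a predicate $\mathrm{acc}(z,w,j,y)$ holds, the game *outputs* $(j,y)$. Otherwise it fails.

**Lemma 4.6.** For every $\theta\in(0,1/100)$ there are $C\ge1$ and $t_0$ with the following property. Fix $t\ge t_0$, let $n$ be sufficiently large, and put $k=\lfloor n/t^3\rfloor$. A 3-CNF formula of size $n$ can be converted, in time $2^{Cn/t}\mathrm{poly}(n)$, into a game with $|Z||W||Y|\le2^{Cn/t}$ such that:

(a) If the formula is satisfiable, there are $y_1,\dots,y_t$ and a strategy that always outputs $(j,y_j)$.

(b) Otherwise, for every $L\subseteq[t]\times Y$ with $|L|\le2^k$, every strategy outputs an element of $L$ with probability at most $2\theta$.

The proof is in Appendix C.

**Accumulating Entropy.** One play spreads the agent over only a small power of the size of the game. To approach the full size, we play repeatedly and store a compressed version of each output. The variables $z,w,y$ are discarded after each play, so their cost is paid only once. The stored outputs eventually make up almost all of the state's description. In the unsatisfiable case, they also have almost full entropy.

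**Lemma 4.7.** For every $\theta\in(0,1/100)$ there are $C'$ and $t_0$ with the following property. Fix $t\ge t_0$ and $G\ge2$. For large $n$, a randomized algorithm running in time $2^{C'n/t}$ converts a formula of size $n$ into either of two guessing MDPs, each of size $M\le2^{C'n/t}$:

| MDP | $T$ | If satisfiable | If unsatisfiable |
|---|---|---|---|
| Short | $2$ | $t$-narrow | $(2\theta,2^k)$-spread |
| Long | $O(t^2)$ | $2^{O(t^2\log t)}$-narrow | $(3\sqrt\theta,M^{1-4\sqrt\theta})$-spread with probability $1-o(1)$ |

The constants in the $O(\cdot)$ terms depend only on $\theta$, and the long MDP has $M\ge2^k$.

The proof is in Appendix D.

### 4.3 Task-Dependent Dynamics

Theorem 3.1 needs its assumption of shared dynamics. Without it, a much simpler construction gives hardness already for $K=1$, even when the learner can read the transition tables of training tasks.

**Proposition 4.8.** Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, fix $\zeta\in(0,1/2)$, and allow the dynamics to depend on the task. No meta-learner with running time $\mathrm{poly}(M,h)$ and $O(M^{1-\zeta})$ adaptation episodes has score at least $\zeta$ on all $(1,\zeta)$-realizable instances.

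The proof is in Appendix F.

## 5. Conclusion and Limitations

Under shared dynamics and rETH, turning the existence of $K$ good policies into few-shot adaptation takes time $M^{\Theta(\log K)}$. When the exponent is fixed independently of $K$, meta-training has essentially no worst-case advantage over learning from scratch.

These results have three limitations. First, the lower bounds use specially constructed dynamics, and natural environments may be much easier. Second, the committee in Theorem 4.1 is doubly exponential in size as a function of $c$. We do not know whether $M^{1-\zeta}$ episodes remain necessary for all running times up to $M^{o(\log K)}$. Third, our algorithm assumes tabular access to the training tasks and measures accuracy in reward per step. It identifies the right exponent, but we do not claim that it is practical.

## References

- Ames, S., Hazay, C., Ishai, Y., and Venkitasubramaniam, M. Ligero: Lightweight sublinear arguments without a trusted setup. *CCS*, 2017.
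- Bairaktari, K., Blanc, G., Tan, L.-Y., Ullman, J., and Zakynthinou, L. Multitask learning via shared features: Algorithms and hardness. *COLT*, 2023.
- Cheng, Y., Cheung, H. Y., Dughmi, S., Emamjomeh-Zadeh, E., Han, L., and Teng, S.-H. Mixture selection, mechanism design, and signaling. *FOCS*, 2015.
- Engelen, K., Junges, S., Pérez, G. A., and Suilen, M. Adaptive policy portfolios for robust Markov decision processes. arXiv:2608.17929, 2026.
- Garcia, A. and Stichtenoth, H. On the asymptotic behaviour of some towers of function fields over finite fields. *J. Number Theory*, 61, 1996.
- Ge, L., Lanier, M., Sarkar, A., Guresti, B., Zhang, C., and Vorobeychik, Y. Learning policy committees for effective personalization in MDPs with diverse tasks. *ICML*, 2025.
- Golowich, N., Moitra, A., and Rohatgi, D. Exploration is harder than prediction: Cryptographically separating reinforcement learning from supervised learning. arXiv:2404.03774, 2024.
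- Guruswami, V., Lin, B., Ren, X., and Zheng, X. On the approximability of parameterized minimum monotone satisfying assignment. arXiv:2607.06852, 2026.
- Håstad, J. Some optimal inapproximability results. *J. ACM*, 48, 2001.
- Hirahara, S. NP-hardness of learning programs and partial MCSP. *FOCS*, 2022.
- Impagliazzo, R., Paturi, R., and Zane, F. Which problems have strongly exponential complexity? *JCSS*, 63, 2001.
- Jin, C., Allen-Zhu, Z., Bubeck, S., and Jordan, M. I. Is Q-learning provably efficient? *NeurIPS*, 2018.
- Kane, D., Liu, S., Lovett, S., and Mahajan, G. Computational-statistical gaps in reinforcement learning. *COLT*, 2022.
- Lutz, S., Vos, D., Spaan, M. T. J., and Lukina, A. Optimizing minimax regret in uncertain MDPs with small sets of policies. arXiv:2608.02509, 2026.
- Malik, D., Li, Y., and Ravikumar, P. When is generalizable reinforcement learning tractable? *NeurIPS*, 2021.
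- Marx, D. Completely inapproximable monotone and antimonotone parameterized problems. *JCSS*, 79, 2013.
- Mutti, M. and Tamar, A. Test-time regret minimization in meta reinforcement learning. *ICML*, 2024.
- Rubinstein, A. Hardness of approximate nearest neighbor search. *STOC*, 2018.
- Umans, C. Hardness of approximating $\Sigma_2^p$ minimization problems. *FOCS*, 1999.
- Warmuth, M. K., Liao, J., and Rätsch, G. Totally corrective boosting algorithms that maximize the margin. *ICML*, 2006.
- Ye, H., Chen, X., Wang, L., and Du, S. S. On the power of pre-training for generalization in RL: Provable benefits and hardness. *ICML*, 2023.

## A. Proofs of Theorem 3.1 and Corollary 3.2

**The candidates.** Set
$$m=\left\lceil\frac{2\ln M}{\eta^2}\right\rceil,\qquad \beta'=\frac{\beta}{2K},\qquad n_1=\left\lceil\frac{2m+8\ln(2K/\alpha)}{\beta'}\right\rceil,$$
and draw tasks $\tau_1,\dots,\tau_{n_1}$. For $I\subseteq[n_1]$, let
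$$\mathcal O_I=\{\mu\in\mathcal O:\langle r_i,\mu\rangle\ge V_{\tau_i}^*-\epsilon\text{ for all }i\in I\}.$$
If this set is nonempty, let $\mu_I$ maximize the Shannon entropy $\mathrm{Ent}$ on it. Entropy is $1$-strongly concave in $\ell_1$ by Pinsker's inequality, so
$$\mathrm{Ent}(\mu)\le\mathrm{Ent}(\mu_I)-\tfrac12\|\mu-\mu_I\|_1^2\qquad\text{for all }\mu\in\mathcal O_I. \tag{1}$$
Also, $|\langle r,\mu-\mu'\rangle|\le\frac12\|\mu-\mu'\|_1$ for all rewards $r$ and distributions $\mu,\mu'$.

For each feasible $I$ with $|I|\le m$, use convex programming to find a point of $\mathcal O_I$ whose entropy is within $\eta^2/2$ of the maximum. Let $\pi_I$ be the corresponding policy. By (1), its value is within $\eta/2$ of $\langle r,\mu_I\rangle$ on every task. The pool $\mathcal P$ of these policies has size at most $(en_1/m)^m=M^{O(\lambda/\eta^2)}$.

**The pool contains a good committee.** Fix a member $\pi^*$ of the assumed cover, and let $Q$ be the set of tasks on which it is $\epsilon$-optimal. Say that $I$ *misses* $\tau$ if $\tau\in Q$ and $\langle r,\mu_I\rangle<V_\tau^*-\epsilon-\eta/2$.

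For the analysis, start with $I=\emptyset$, scan the sample, and add $i$ whenever the current $I$ misses $\tau_i$. The occupancy measure of $\pi^*$ always remains feasible. Each addition moves $\mu_I$ by more than $\eta$ in $\ell_1$. By (1), it lowers the entropy by more than $\eta^2/2$. Entropy lies in $[0,\ln M]$, so there are at most $m$ additions.

Call $I$ *bad* if it misses a fresh task with probability greater than $\beta'$. While the current set is bad, each step causes an addition with conditional probability at least $\beta'$. By stochastic domination and the Chernoff bound, the probability that all sets encountered are bad is at most
$$\Pr[\mathrm{Bin}(n_1,\beta')\le m]\le e^{-n_1\beta'/8}\le\frac{\alpha}{2K}.$$
Take a union bound over the $K$ members. With probability at least $1-\alpha/2$, the pool contains an $(\epsilon+\eta,1-\delta-\beta/2)$-cover of size at most $K$.

**Selection.** Draw $n_2=\lceil8\beta^{-2}\ln(4|\mathcal P|^{K'}/\alpha)\rceil$ fresh tasks. By Hoeffding's inequality, with probability at least $1-\alpha/2$, empirical and true coverage differ by at most $\beta/4$ for every set of at most $K'$ candidates.

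Each greedy step closes at least a $1/K$ fraction of the remaining gap to the best empirical coverage by $K$ candidates. The output therefore has true coverage at least
$$(1-e^{-K'/K})(1-\delta-3\beta/4)-\beta/4\ \ge\ (1-e^{-K'/K})(1-\delta)-\beta .$$
Exhaustive search over at most $|\mathcal P|^K$ sets removes the factor $1-e^{-K'/K}$. The resource bounds follow from the values of $n_1$, $n_2$ and $|\mathcal P|$. ∎

**Proof of Corollary 3.2.** Take $\epsilon=\delta=0$, $\eta=\alpha=\beta=\zeta/6$ and $K'=\lceil K\ln(6/\zeta)\rceil$. The best member of the learned committee has expected suboptimality at most $4\zeta/6$.

Run each member for $O(\zeta^{-2}\log(K'/\zeta))$ episodes and choose the best empirical mean. By Hoeffding's inequality, the choice is within $\zeta/6$ of the best member, except with probability $\zeta/6$. The score is thus at least $\mathbb E V_\tau^*-\zeta\ge1-2\zeta$. ∎

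## B. Proof of Lemma 4.5

(a) Follow the narrow policy and then guess according to a fixed table on its at most $s$ records. There are at most $G^s$ tables. For each task, one of them wins with probability one.

(b) Generate the transitions of the adaptation episodes from independent random seeds. Condition on these seeds, the training tasks and the learner's coins. The test function $f$ remains uniform.

Given the past, each adaptation episode is now determined except for one bit, namely whether it is won. In the evaluation episode, all rewards before the guess are zero. Hence the learner's behavior up to its guess is one of at most $2^N$ policies, from a list that does not depend on $f$. The same is true with an $N$-bit embedding.

Fix a policy on this list. Let $p(\sigma,a)$ be its probability of reaching $(\sigma,a)$, and let $p(\sigma)$ be its probability of reaching $\sigma$. It wins with probability at most $\nu+X$, where
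$$X=\sum_{\sigma:\,p(\sigma)\le1/\Lambda}p(\sigma,f(\sigma)).$$
The summands are independent and lie in $[0,p(\sigma)]$. Their squared ranges sum to at most $1/\Lambda$, and $\mathbb EX\le1/G$. By Hoeffding's lemma, $X-\mathbb EX$ is sub-Gaussian with variance proxy $1/(4\Lambda)$. The expected maximum of $2^N$ such variables is at most $\sqrt{N\ln2/(2\Lambda)}\le\sqrt{N/\Lambda}$. ∎

## C. Proof of Lemma 4.6

For a linear code $\mathcal C$, let $\mathcal C^{(2)}$ be the span of the coordinatewise products of pairs of codewords.

**Lemma C.1.** For every $\theta\in(0,1)$, there are a finite field $\mathbb F$ of characteristic at least $5$ and $c_1>0$ with the following property. For all large $t$, there are a set $U$ with $|U|\ge c_1t$ and a linear code $\mathcal C\subseteq\mathbb F^{U\sqcup[t]}$ such that:

1. $\mathcal C$ contains the all-ones word, so $\mathcal C\subseteq\mathcal C^{(2)}$.
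2. Restriction maps $\mathcal C$ onto $\mathbb F^U$.
3. Every nonzero word of $\mathcal C^{(2)}$ has fewer than $\theta t$ zeros in $[t]$.

*Proof.* Choose a prime $p>13/\theta+3$ and let $\mathbb F=\mathbb F_{p^2}$. Garcia and Stichtenoth (1996) construct function fields over $\mathbb F$ with genera $g_i\to\infty$, bounded ratios $g_{i+1}/g_i$, and at least $(p-1-o(1))g_i$ rational places.

Let $g$ be the largest of these genera for which $t_1=\lceil13g/\theta\rceil\le t$. Then $g\ge c_1t$ for a constant $c_1>0$. For large $t$, we can choose distinct rational places consisting of a place $P$, a set $U$ of $g$ places, and $t_1$ further places. Assign the last $t_1$ places to the coordinates in $[t]$, using each at most $\lceil t/t_1\rceil\le2t/t_1$ times.

Let $\mathcal C$ consist of the evaluations of the Riemann–Roch space $\mathcal L(3gP)$, which contains the constants. By Riemann–Roch, this space has dimension $2g+1$, and its subspace vanishing on $U$ has dimension $g+1$. This proves property 2.

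A nonzero word of $\mathcal C^{(2)}$ evaluates a nonzero function in $\mathcal L(6gP)$, which has at most $6g$ zeros. These account for at most $12gt/t_1<\theta t$ coordinates of $[t]$. ∎

**Step 1: Linear equations.** Write literals as $x$ or $1-x$. Replace each clause $l_1\vee l_2\vee l_3$ by the equation
$$l_1+l_2+l_3=1+v+v',$$
where $v,v'$ are new unknowns. On Boolean inputs the two sides differ by at most $3$. Equality in $\mathbb F$ is therefore equivalent to equality over the integers. The formula is satisfiable exactly when this system has a $\{0,1\}$-valued solution.

There are at most $n$ equations and $2n$ unknowns. Add dummy unknowns and arrange them in a matrix $X\in\mathbb F^{[b]\times U}$, where $b=\lceil2n/|U|\rceil$. Put $Y=\mathbb F^b$. To encode $X$, extend each row $l$ to a codeword $x_l\in\mathcal C$, and let $y_j=(x_l(j))_{l\in[b]}$ for $j\in[t]$.

**Step 2: Tests.** Define three linear spaces:
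$$\mathcal B_1=\mathcal C,\qquad \mathcal B_2=\{v\in\mathcal C^{(2)}:v|_U=0\},\qquad \mathcal B_3=\Big\{v\in\mathcal C^{(2)}:\sum_{u\in U}v(u)=0\Big\}.$$
A *test of type $e$* is a tuple of functions $\phi_j:Y\to\mathbb F$, one for each $j\in[t]$. A partial assignment $(y_j)_{j\in J}$ *passes* if $(\phi_j(y_j))_{j\in J}\in\mathcal B_e|_J$. We use the following tests.

- *Type 1.* For each row $l$, take $\phi_j(y)=y[l]$.
- *Type 2.* For each row $l$, take $\phi_j(y)=y[l]^2-y[l]$.
- *Type 3.* For each equation $\sum_{l,u}a_{lu}X_{lu}=a_0$, choose $\hat a_l\in\mathcal C$ extending $(a_{lu})_{u\in U}$. Also choose $\hat a_0\in\mathcal C$ whose entries on $U$ sum to $a_0$. Take $\phi_j(y)=\sum_l\hat a_l(j)\,y[l]-\hat a_0(j)$.

There are at most $2n$ tests of each type. The encoding of a Boolean solution passes all of them with $J=[t]$.

Conversely, suppose that $(y_j)_{j\in J}$ passes all tests and $|J|\ge\theta t$. We show that the formula is satisfiable. By type 1, there are $x_l\in\mathcal C$ with $x_l(j)=y_j[l]$ for $j\in J$. Define $X_{lu}=x_l(u)$.

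By type 2, the word $x_l^2-x_l\in\mathcal C^{(2)}$ agrees on $J$ with a word of $\mathcal B_2$. By property 3 the two words are equal, so $X$ is Boolean. In the same way, type 3 gives $\sum_l\hat a_lx_l-\hat a_0\in\mathcal B_3$. Summing over $U$ shows that $X$ satisfies the corresponding equation.

**Step 3: The game.** Let $Z=\mathbb F'$ be the extension of $\mathbb F$ of degree $\kappa=\lceil n/t^2\rceil$. Number the tests of type $e$ as $\phi^{e,0},\phi^{e,1},\dots$, and define their fingerprints by
$$F_j^e(y;z)=\sum_i\phi_j^{e,i}(y)\,z^i .$$
Let $W$ consist of the triples $(w^1,w^2,w^3)$ in which $w^e$ lies in the $\mathbb F'$-span of $\mathcal B_e|_{[t]}$. The predicate $\mathrm{acc}(z,w,j,y)$ holds when $w_j^e=F_j^e(y;z)$ for $e=1,2,3$.

For large $n$,
$$|Z||W||Y|\le|\mathbb F|^{\kappa+3t\kappa+b}\le2^{Cn/t},\qquad C=(8+3/c_1)\log|\mathbb F|.$$
The code has constant size and can be built into the reduction. The field $\mathbb F'$ and the table of the predicate can be constructed by enumeration within the stated time.

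**Completeness.** Let $y_1,\dots,y_t$ encode a solution. The agent plays $w_j^e=F_j^e(y_j;z)$, which lies in $W$ because every test passes. It then answers $j$ with $y_j$. This proves (a).

**Soundness.** Suppose that the formula is unsatisfiable, and fix $L$ with $|L|\le2^k$. Consider a partial assignment $(y_j)_{j\in J}$ with $|J|\ge\theta t$ and $(j,y_j)\in L$ for all $j\in J$.

By Step 2, it fails some test $\phi^{e,i}$. There is therefore a vector $\chi\in\mathbb F^J$, orthogonal to $\mathcal B_e|_J$, with $\sum_j\chi_j\phi_j^{e,i}(y_j)\ne0$. It follows that
$$z\longmapsto\sum_{j\in J}\chi_jF_j^e(y_j;z)$$
is a nonzero polynomial of degree less than $2n$.

If some $w\in W$ makes all these pairs $(j,y_j)$ acceptable at $z$, the polynomial takes the value $\sum_j\chi_jw_j^e=0$ there. This happens for at most $2n$ values of $z$.

There are at most $(2^k+1)^t\le2^{n/t^2+t}$ partial assignments to consider, and $|Z|\ge2^{4n/t^2}$. The fraction of $z$ that are roots of any of their polynomials is thus at most $2n\cdot2^{t-3n/t^2}$. This is at most $\theta$ for large $n$.

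For every other $z$ and every $w$, fewer than $\theta t$ indices $j$ have an acceptable answer $y$ with $(j,y)\in L$. Since $j$ is drawn after $w$ is chosen, the output lies in $L$ with total probability at most $2\theta$. ∎

## D. Proof of Lemma 4.7

Both MDPs have action set $W\sqcup Y\sqcup[G]$. An action of the wrong kind, or a rejected answer, leads to $\bot$.

**The short MDP.** Play the game once, through states $z$ and $(z,w,j)$, and let the record be the output $(j,y)$. Then $T=2$ and $M=O(2^{2Cn/t})$. Lemma 4.6(a) gives narrowness. Under any policy, fewer than $2^k$ records have probability greater than $2^{-k}$. Applying Lemma 4.6(b) to this set gives spreadness.

We build the long MDP in four steps. Set
$$D=\left\lceil\frac{2Ct^2+2}{\theta^2}\right\rceil,\qquad R=\left\lceil\frac{5Ct^2}{\theta}\right\rceil,\qquad \ell=\lfloor2^{(1-\theta)k}\rfloor .$$
For large $n$, we have $n/t\le2t^2k$, $t\ell\le2^k$ and $\ell\ge2^{(1-2\theta)k}$.

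**Step 1: Compression.** Draw independent uniformly random maps $g_1,\dots,g_D:Y\to\{0,1\}^k$. For $L'\subseteq[D]\times\{0,1\}^k$, say that $y$ *fits* $L'$ if $(d,g_d(y))\in L'$ for at least $\theta D$ values of $d$. We claim that, with probability $1-o(1)$,
$$\text{for every }L'\text{ with }|L'|\le\ell,\text{ fewer than }\ell\text{ elements of }Y\text{ fit }L'. \tag{2}$$

It suffices to consider $|L'|=\ell$. A fixed $y$ fits a fixed $L'$ with probability at most
$$2^D(\ell/2^k)^{\theta D}\le2^{D-\theta^2kD},$$
independently for different $y$. Take a union bound over $L'$ and over sets of $\ell$ elements of $Y$. Since $|Y|\le2^{2Ct^2k}$, the probability that (2) fails is at most
$$\left(D2^k\cdot|Y|\cdot2^{D-\theta^2kD}\right)^\ell\le\left(D2^{D-k}\right)^\ell=o(1).$$

**Step 2: One round.** A *round* plays the game and, if it outputs $(j,y)$, draws $d\in[D]$ uniformly. The output of the round is
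$$o=(j,d,g_d(y))\in\Omega:=[t]\times[D]\times\{0,1\}^k .$$
Suppose that the formula is unsatisfiable and (2) holds. Then every strategy satisfies
$$\Pr[o\in L]\le3\theta\qquad\text{for all }L\subseteq\Omega\text{ with }|L|\le\ell. \tag{3}$$

To see this, let $L'$ be the projection of $L$ onto its last two coordinates. By (2), fewer than $t\ell\le2^k$ pairs $(j,y)$ have $y$ fitting $L'$. The game outputs one of them with probability at most $2\theta$. For any other pair, the draw of $d$ puts $o$ in $L$ with probability less than $\theta$.

**Step 3: The MDP.** Play $R$ rounds, keeping the sequence $\sigma$ of their outputs. Within a round, the states are $(\sigma,z)$ and $(\sigma,z,w,j)$. An accepted answer appends $o$ to $\sigma$ and, if rounds remain, draws a fresh $z$. The records are the elements of $\Omega^R$, and $T=2R$.

The quantities $t,D,R,G$ are constants. Hence $|\mathcal S|=O(2^{kR+Cn/t})$ and $|\mathcal A|=O(2^{Cn/t})$, so $M=O(2^{kR+4Ct^2k})$. By the choice of $R$, for large $n$,
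$$2^{kR}\le M\le2^{(1+\theta)kR}\le2^{12Cn/(\theta t)}. \tag{4}$$
The construction takes time polynomial in $M$ and $2^{Cn/t}$. This gives a suitable $C'$ depending only on $\theta$.

If the formula is satisfiable, use the strategy of Lemma 4.6(a) in every round. The record is then determined by the $R$ pairs $(j,d)$. The MDP is therefore $(tD)^R$-narrow, and $(tD)^R=2^{O(t^2\log t)}$.

**Step 4: Spreadness.** Suppose that the formula is unsatisfiable and (2) holds. Fix a policy. Let $p(o_i\mid o_{<i})$ be the probability that round $i$ outputs $o_i$, given that the earlier rounds output $o_{<i}$. Call the output *heavy* if this probability exceeds $1/\ell$.

Given $o_{<i}$, there are fewer than $\ell$ heavy outputs. Nature's draws in round $i$ are fresh, so the policy's conditional behavior in that round is a randomized strategy. By (3), round $i$ produces a heavy output with probability at most $3\theta$. By Markov's inequality, the records with more than $\sqrt\theta R$ heavy outputs have total probability at most $3\sqrt\theta$.

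By the chain rule and (4), every other record has probability at most
$$\ell^{-(1-\sqrt\theta)R}\le2^{-(1-2\theta)(1-\sqrt\theta)kR}\le M^{-(1-2\theta)(1-\sqrt\theta)/(1+\theta)}\le M^{-(1-4\sqrt\theta)} .$$
The MDP is thus $(3\sqrt\theta,M^{1-4\sqrt\theta})$-spread. ∎

## E. Proofs of Theorems 4.1–4.3

Each proof converts an assumed algorithm into a satisfiability test. We build an MDP using Lemma 4.7 and simulate the algorithm, supplying uniformly random tasks. We reject if it exceeds its budget of time, episodes or committee size.

Drawing a task or simulating a transition takes time $\tilde O(M)$. An algorithm with time exponent $c$ therefore yields a test with running time
$$O\big(2^{(c+3)C'n/t}\big). \tag{5}$$
A constant gap in acceptance probability can be amplified by constantly many independent repetitions. Such a gap contradicts rETH whenever $(c+3)C'/t\le s_0$.

**Proof of Theorem 4.1.** Take $\sqrt\theta=\zeta/16$, $G=\lceil8/\zeta\rceil$ and $t=\max\{t_0,\lceil(c+3)C'/s_0\rceil\}$. Use the long MDP with $h=\lceil(T+1)/\zeta\rceil$, so that $\omega\ge1-\zeta$. Put $K=G^{(tD)^R}$. The test accepts if the learner wins its evaluation episode.

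If the formula is satisfiable, the instance is $(K,\zeta)$-realizable by Lemma 4.5(a). The test then accepts with probability at least $\zeta$.

If it is unsatisfiable, Lemma 4.5(b) bounds the acceptance probability by
$$\frac{3\zeta}{16}+\frac{\zeta}{8}+O\!\left(\sqrt{\frac{M^{1-\zeta}}{M^{1-\zeta/4}}}\right)+o(1),$$
which is at most $\zeta/2$ for large $n$. By (5), this contradicts rETH. ∎

**Proof of Theorem 4.2.** Take the same $\theta$ and $G$, and use the same test on the short MDP with $h=\lceil3/\zeta\rceil$ and $t=\lfloor\log K/\log G\rfloor$. A satisfiable formula gives a $(K,\zeta)$-realizable instance.

If $c_\zeta\le1/(4C')$, then $t\le\log K$ gives
$$M^{c_\zeta/\log^2K}\le2^{n/(4t^3)}\le2^{k/2}.$$
An unsatisfiable formula is therefore accepted with probability at most $2\theta+1/G+o(1)\le\zeta/2$.

Finally, $t\ge\log K/(2\log G)$ for large $K$. Hence $(c_\zeta\log K+3)C'/t\le s_0$ when $c_\zeta$ is small and $K$ is large. This contradicts rETH. ∎

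**Proof of Theorem 4.3.** We use the standard lower bound on binomial tails: there is an absolute constant $c_0\ge1$ such that
$$\Pr[\mathrm{Bin}(t,1/2)\ge(1/2+u)t]\ge c_0^{-1}e^{-c_0u^2t}\qquad(t\ge1,\ 0\le u\le1/2).$$
Use the short MDP with $G=2$ and $h=3$, so that $\omega=1/4$. Set
$$u=8\eta,\qquad \theta=\frac{1}{96c_0(B+1)},\qquad t=\left\lfloor\frac{\ln K}{2c_0u^2}\right\rfloor .$$
For large $K$, uniformly in $\eta$, we have $t\ge t_0$ and $t\ge\ln K/(4c_0u^2)$.

The test runs the algorithm and draws a fresh task. It accepts if some output policy wins that task with probability at least $1/2+u/2$. These probabilities are computed by dynamic programming.

*Satisfiable case.* Here $V_\tau^*=1/4$. A policy is $\epsilon$-optimal exactly when it wins with probability at least $1/2+u$. It is $(\epsilon+\eta)$-optimal exactly when it wins with probability at least $1/2+u/2$.

The narrow policy is uniform on $t$ records. Combine it with $K$ independent random guessing tables. For any fixed task, each table is $\epsilon$-optimal with probability at least $1/(c_0\sqrt K)$. The expected uncovered mass is thus at most $e^{-\sqrt K/c_0}\le0.01$, so an $(\epsilon,0.99)$-cover of size $K$ exists. The test accepts with probability at least $\frac23\cdot\frac1{100}=\frac1{150}$.

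*Unsatisfiable case.* Fix a policy. Every record has $p(\sigma)\le1/t$, because $j$ is uniform. Together with spreadness, this gives
$$\sum_\sigma p(\sigma)^2\le\frac{2\theta}{t}+2^{-k}\le\frac{3\theta}{t}.$$
The winning probability $\sum_\sigma p(\sigma,f(\sigma))$ has mean at most $1/2$ over $f$. By Hoeffding's inequality, it reaches $1/2+u/2$ with probability at most
$$e^{-u^2t/(6\theta)}\le K^{-1/(24c_0\theta)}\le K^{-B-1}.$$
By a union bound over the committee, the test accepts with probability at most $1/K\le1/300$.

Since $t=\Omega(\log K/\eta^2)$, (5) contradicts rETH for small $c_B$ and large $K_0$. ∎

## F. Proof of Proposition 4.8

It is NP-hard to distinguish satisfiable 3-CNF formulas from those in which every assignment satisfies at most a $0.9$ fraction of the clauses (Håstad, 2001). Let the formula have $n$ variables. Choose integer constants $u$ and $a$ with $0.9^u\le\zeta/4$ and $(a+1)(1-\zeta)<a$.

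For each context $x\in[n^a]$, a task draws $u$ independent uniform clauses and independent uniform masks $\xi_{x,1},\dots,\xi_{x,n}\in\{0,1\}^u$. Put $\xi_{x,0}=0$.

An episode starts in a uniform context, and the agent assigns the $n$ variables in order. After $i$ steps, the state is $(x,i,v\oplus\xi_{x,i})$, where $v$ indicates which of the $u$ clauses are already satisfied. For each task these transitions are Markov. States with $i=n$ are absorbing and give reward $1$ exactly when $v$ is all ones. All other rewards are zero. Take $\gamma=1$ and $h=\lceil n/\zeta\rceil$, and note that $M=O(n^{a+1})$.

If the formula is satisfiable, playing a satisfying assignment is optimal in every task and has value at least $1-\zeta$.

Otherwise, consider the evaluation context. It appeared during adaptation with probability at most $O(M^{1-\zeta})/n^a=o(1)$. If it did not appear, the fresh masks make the observed states independent of its clauses. The agent's assignment is then also independent of those clauses, and satisfies all of them with probability at most $0.9^u$. The score is at most $\zeta/4+o(1)$.

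Simulating the assumed learner would therefore distinguish the two cases in randomized polynomial time. ∎
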